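\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}

\newcommand{\m}[1]{\mathcal{#1}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\WA}{W^{\mathrm{A}}}
\newcommand{\WN}{W^{\mathrm{NA}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Alternating and non-alternating service at two service points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a server attending two identical service points, where customers are prepared before they are served. Vlasiou and Adan found the waiting time distribution of the server for Erlang-type preparation times in two cases: when he alternates, and when he serves whoever is ready first (the machine repair problem). We place both cases in one family, in which up to $K$ customers may be served in a row at one point. For every $K$, and for arbitrary independent preparation and service times with finite means, we obtain the distribution at a geometric epoch and, if the service times are not identically zero, in equilibrium. The solution is a series of Spitzer type; for phase-type preparation times we give a finite matrix formula. We also prove that alternating gives the largest waiting time in the increasing convex order, among all non-anticipating rules that stay at a point only if it is ready first. For the machine repair problem this ordering had been suggested because the two distribution functions appeared to cross only once. We show that they can cross arbitrarily often.
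\end{abstract}

\maketitle

\section{Introduction}
This paper is about the time that a server spends waiting when he attends two service points. As an illustration, take a technician who runs two ovens. Each batch first bakes unattended, after which the technician has to unload it and refill the oven. He may visit the ovens in strict turns. He may also go to whichever oven is ready first, or do so only as long as he has not handled the same oven too many times in a row.

With strict turns the waiting time satisfies the Lindley-type equation
\begin{equation}\label{lindley}
W\stackrel{\m{D}}{=}\max\{0,B-A-W\},
\end{equation}
where $B$ is a preparation time and $A$ a service time. The equation comes from carousel storage systems; see Park \textsl{et al}.~\cite{park} and Vlasiou \textsl{et al}.~\cite{VAW}. Vlasiou and Adan~\cite[Theorems 1 and 2]{VA} solved it for general $A$ and mixed Erlang $B$, up to a finite linear system. Later work treats polynomial distributions on a bounded interval~\cite{VAb}, further explicit classes and a convergent iteration for the general case~\cite{V}, and the time-dependent behaviour~\cite{VZ}. Boxma \textsl{et al}.~\cite{BLMP} allow a random negative coefficient of $W$ and any $B$ with a rational transform.

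A server who takes the first customer that is ready is the repairman of the machine repair problem with two machines; see Tak\'acs~\cite{takacs}. Equation \eqref{lindley} no longer applies. In~\cite[Theorem 3]{VA} this model is solved for Erlang $B$ by a separate Markov chain argument. In reliability theory, Wiens~\cite{wiens} sets up equations for a two-unit system with general densities, and solves them when the life time distribution is a linear combination of Erlang distributions.

We shall extend these theorems of~\cite{VA} in the service rule as well as in the distributions. The server may serve up to $K$ customers in a row at one point, so that $K=1$ and $K=\infty$ are the two models above. The key observation is that, visit by visit, each of these systems follows the alternating recursion, with the law of $B-A$ replaced by a measure of renewal type. This leads to the waiting time distribution for every $K$ and all distributions with finite means (Theorem~\ref{th:main}). In equilibrium we require $\p[A>0]>0$, unless $K=1$. For the machine repair problem with a continuous life time distribution, the result is a close analogue of Spitzer's identity~\cite{spitzer} for the $GI/G/1$ queue (Theorem~\ref{th:repair}). Like that identity, it is an infinite series. For phase-type $B$ we obtain a finite formula (Theorem~\ref{th:ph}).

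The solution also settles the comparison of the two models. Let $\WA$ and $\WN$ be the equilibrium waiting times of the alternating and the non-alternating server. It is shown in~\cite{VA} that $\e[\WN]\leqslant\e[\WA]$, although the two variables are not stochastically ordered. Dorsman \textsl{et al}.~\cite{DPV} extend these facts to more service points. On the evidence of a plot, Remark~2 of~\cite{VA} suggests that the two distribution functions cross only once, which would give
\begin{equation}\label{icx}
\e[\phi(\WN)]\leqslant\e[\phi(\WA)]\qquad\mbox{for all increasing convex $\phi$.}
\end{equation}
We know of no earlier proof of \eqref{icx}. We show that the number of crossings is unbounded (Theorem~\ref{th:cross}). Nevertheless \eqref{icx} holds for all distributions with finite means, whenever the equilibrium exists. It even holds for every non-anticipating rule that stays at a point only if that point is ready first (Theorem~\ref{th:icx}). All our results are for two service points.

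Section~\ref{s:model} describes the model. In Section~\ref{s:dist} we derive the waiting time distribution, and in Section~\ref{s:repair} we specialise to the machine repair problem. The service rules are compared in Section~\ref{s:comp}, and Section~\ref{s:num} contains a numerical example.

\section{The model}\label{s:model}
There is one server, and there are two service points with infinitely many customers each. Let $\{A_n\}_{n\geqslant0}$ and $\{B_n\}_{n\geqslant0}$ be independent i.i.d.\ sequences of nonnegative random variables with finite means and distribution functions $F_A$ and $F_B$. We write $\bar F_B=1-F_B$ and $x^+=\max\{0,x\}$.

Epoch $0$ is time zero, and epoch $n$ is the end of service $n-1$. At epoch $n$ a preparation of length $B_n$ starts at the point where the server stands. The preparation at the other point needs a further time $R_n$. The server either \emph{switches} to the other point or \emph{stays}. He waits for a time $W_n$ and then performs service $n$, which lasts $A_n$. Thus
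\begin{equation}\label{rec}
(W_n,R_{n+1})=
\begin{cases}
\bigl(R_n,\ (B_n-R_n-A_n)^+\bigr)&\mbox{if he switches,}\\
\bigl(B_n,\ (R_n-B_n-A_n)^+\bigr)&\mbox{if he stays.}
\end{cases}
\end{equation}
We call a rule \emph{admissible} if it has two properties. First, the server stays only if $B_n<R_n$. Second, for every $n$, the pair $(A_n,B_n)$ is independent of the collection of all times and decisions with index less than $n$.

A \emph{visit} is a maximal run of services at one point. Let $\{K_n\}$ be i.i.d.\ copies of a random variable $K\in\{1,2,\ldots,\infty\}$, independent of the preparation and service times. A visit that begins with service $n$ has limit $K_n$. Under the \emph{$K$-limited rule} the server stays at epoch $n$ if and only if $B_n<R_n$ and the number of services in the current visit is still below its limit. This rule is admissible. For $K\equiv1$ it is the alternating system, in which $W_n=R_n$. For $K\equiv\infty$ it is the machine repair problem, in which
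\begin{equation}\label{NA}
W_n=\min\{B_n,R_n\},\qquad R_{n+1}=(|R_n-B_n|-A_n)^+.
\end{equation}

We start the $K$-limited system with $R_0=0$. The server switches whenever $R_n=0$, so these epochs are regeneration points. Let $\tau=\inf\{n\geqslant1:R_n=0\}$.

\begin{lemma}\label{l:cycle}
If $\p[A>0]>0$ or $K\equiv1$, then $\e[\tau]<\infty$.
\end{lemma}

\begin{proof}
For $K\equiv1$ we can add $1$ to every $A_n$ and $B_n$ without changing $\{R_n\}$. So assume that $\p[A>0]>0$. For any $K$, the value $R_{n+1}$ is either zero or given by \eqref{NA}. Hence $\tau$ is largest for $K\equiv\infty$, and it suffices to treat the Markov chain \eqref{NA}.

Suppose that $\e[\tau]=\infty$, and let $\pi_N$ be the average of the laws of $R_0,\ldots,R_{N-1}$. By the elementary renewal theorem, $\pi_N\{0\}\to0$. For $\ell>0$ we have
\[
(R_{n+1}-\ell)^+\leqslant(R_n-\ell)^+-\min\{(R_n-\ell)^+,A_n\}+(B_n-\ell)^+.
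\]
Taking expectations and summing gives $\pi_N(\ell+1,\infty)\,\e[\min\{1,A\}]\leqslant\e[(B-\ell)^+]$, so $\{\pi_N\}$ is tight. Let $\pi$ be a weak limit point, with support $\Sigma$. The map in \eqref{NA} is continuous, so $\pi$ is invariant. Since $|R_n-B_n|<A_n$ implies $R_{n+1}=0$, the open set $\{(r,a,b):|r-b|<a\}$ is null for $\pi\otimes F_A\otimes F_B$. Therefore
\begin{equation}\label{supp}
|r-b|-a\in\Sigma\qquad\mbox{for all $r\in\Sigma$, $a\in\operatorname{supp}F_A$, $b\in\operatorname{supp}F_B$.}
\end{equation}
Put $r_*=\min\Sigma$. Taking $a>0$ in \eqref{supp} shows that $r_*<b$. Two applications of \eqref{supp} with the same $b$ now give $r_*+a_1-a_2\in\Sigma$ for all $a_1,a_2\in\operatorname{supp}F_A$. So $A$ equals a constant $a>0$.

Let $\m{Z}=\{\pm(r+a):r\in\Sigma\}$ and $d=r_*+a$, so that $|z|\geqslant d$ on $\m{Z}$. Let $c$ range over the support of $A+B$, and let $\Lambda$ be the additive group generated by this support. By \eqref{supp}, if $z\in\m{Z}$ is positive then $z-c\in\m{Z}$, and if it is negative then $z+c\in\m{Z}$. We claim that
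\begin{equation}\label{gap}
|d+y|\geqslant d\qquad\mbox{for all $y\in\Lambda$.}
\end{equation}
Write $y$ as a finite sum of terms $\pm c$. Starting from $d$, keep adding an unused term whose sign is opposite to that of the current sum, for as long as there is one. The current sum remains in $\m{Z}$, and the terms that are left over can only increase its modulus. This proves \eqref{gap}.

By \eqref{gap} the group $\Lambda$ is not dense, so it is a lattice. By induction, every $R_n+a$ lies in the closed discrete set $\pm a+\Lambda$. It follows that $d\in\pm a+\Lambda$ and that $0\notin\Sigma$, because $\pi_N\{0\}\to0$. Hence $|d+y|=a<d$ for some $y\in\Lambda$, which contradicts \eqref{gap}.
\end{proof}

We treat the time-dependent and the equilibrium behaviour together. For $0<\lambda<1$, let $(R,W)$ have the law $(1-\lambda)\sum_n\lambda^n\p[(R_n,W_n)\in\cdot\,]$ of the state at a geometric epoch. For $\lambda=1$ we assume the hypothesis of Lemma~\ref{l:cycle}, and $(R,W)$ has the \emph{equilibrium} law. By this we mean the limit of the Ces\`aro averages of the laws of $(R_n,W_n)$, which is the ordinary limit if $\tau$ is aperiodic. In both cases regeneration gives
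\begin{equation}\label{regen}
\p[(R,W)\in\cdot\,]=p_0\sum_{n=0}^\infty\lambda^n\,\p[(R_n,W_n)\in\cdot\,,\ n<\tau],
\end{equation}
where $p_0=\p[R=0]>0$ is the normalising constant.

\section{The waiting time distribution}\label{s:dist}
We first solve the $K$-limited system for general distributions, and then turn to phase-type preparation times.

\subsection{General preparation times}
For $j\geqslant1$, let $\nu_j$ be the restriction to $(0,\infty)$ of the law of
\[
B_0-A_0-\sum_{i=1}^{j-1}(B_i+A_i),
\]
and put
\begin{equation}\label{nu}
\nu=\sum_{j=1}^\infty\lambda^j\,\p[K\geqslant j]\,\nu_j,\qquad
\nu^*=\sum_{j=1}^\infty\lambda^j\,\p[K=j]\,\nu_j.
\end{equation}
The mass of $\nu$ may exceed one. With $(x_1,\ldots,x_n)$ we associate the path
\[
w_0=0,\qquad w_k=x_k-w_{k-1}\quad(1\leqslant k\leqslant n).
\]
For Borel sets $C\subset(0,\infty)$ define
\begin{equation}\label{Q}
Q(C)=\sum_{n\ \mathrm{odd}}\nu^{\otimes n}\bigl\{w_n\in C;\ w_k\geqslant w_n\mbox{ for odd }k,\ w_k>0\mbox{ for even }k\bigr\},
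\end{equation}
where $k$ ranges over $1,\ldots,n$. Let $Q_c$ be the part of $Q$ without atoms.

\begin{theorem}[Limited service system]\label{th:main}
Let $A$ and $B$ have arbitrary distributions with finite means, let $K$ be arbitrary, and let $0<\lambda\leqslant1$. If $\lambda=1$, assume that $\p[A>0]>0$ or $K\equiv1$. Then $Q$ is finite,
\begin{equation}\label{p0}
p_0=e^{-Q_c(0,\infty)}\prod_{u>0}\bigl(1+Q\{u\}\bigr)^{-1},
\end{equation}
and for $x\geqslant0$
\begin{equation}\label{R}
\p[R>x]=p_0\sum_{m=1}^\infty Q^{\otimes m}\Bigl\{u_1>\cdots>u_m,\ \ \sum_{i=1}^m(-1)^{i-1}u_i>x\Bigr\}.
\end{equation}
The waiting time distribution is given by
\begin{equation}\label{W}
\p[W>x]=\bar F_B(x)\,\p[R>x]+F_B(x)\,\e\bigl[\nu^*(x+R,\infty)\bigr].
\end{equation}
\end{theorem}

The proof rests on two lemmas. The first one reduces every $K$ to the alternating recursion. For a measure $\rho$ on $[0,\infty)$, define the measure $H\rho$ on $(0,\infty)$ by $(H\rho)(C)=\int\nu(y+C)\,\rho(dy)$. Then
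\[
H^k\delta_0=\nu^{\otimes k}\{w_1>0,\ldots,w_k>0,\ w_k\in\cdot\,\}.
\]

\begin{lemma}\label{l:reduce}
The law of $R$ is $p_0\sum_{k\geqslant0}H^k\delta_0$, and \eqref{W} holds.
\end{lemma}

\begin{proof}
Let $C\subset(0,\infty)$, $1\leqslant j\leqslant n$ and $l=n-j$. Consider the event that $n<\tau$, $R_n\in C$, and service $n-1$ is the $j$-th service of its visit. We claim that it equals
\begin{equation}\label{event}
\Bigl\{l<\tau,\quad K_l\geqslant j,\quad B_l-A_l-\sum_{l<i<n}(B_i+A_i)-R_l\in C\Bigr\}.
\end{equation}
By \eqref{rec} it is contained in \eqref{event}. Conversely, on \eqref{event} we have $B_l>R_l$, so the server switches at epoch $l$, whatever the state of the previous visit. Successively for $l<i<n$ we then have $R_i>B_i+A_i$, while the visit has had only $i-l<K_l$ services. So he stays at these epochs, $R_{l+1},\ldots,R_n$ are positive, and $R_n\in C$. This proves the claim.

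Put $\rho_n=\lambda^n\p[R_n\in\cdot\,,\ n<\tau]$, and define $H_j$ like $H$, using only the $j$-th term of $\nu$ in \eqref{nu}. The variable $K_l$ and the times with index at least $l$ are independent of $R_l$ and $\{l<\tau\}$. Hence
\[
\rho_0=\delta_0,\qquad\rho_n=\sum_{j=1}^nH_j\rho_{n-j}\quad(n\geqslant1).
\]
So $\rho_n$ is the sum of $H_{j_k}\cdots H_{j_1}\delta_0$ over all compositions $j_1+\cdots+j_k=n$. Summing over $n$ and using \eqref{regen} gives the first assertion.

If $B_n>x$, then $W_n>x$ if and only if $R_n>x$. If $B_n\leqslant x$, then $W_n>x$ if and only if $R_n>x$ and the current visit has reached its limit. Within the first cycle, the latter condition is the union over $j$ of the events \eqref{event} with $C=(x,\infty)$ and with $K_l=j$ in place of $K_l\geqslant j$. These events, like $\{R_n>x,\ n<\tau\}$, are independent of $B_n$. Summing with the weights $p_0\lambda^n$ gives \eqref{W}.
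\end{proof}

For the second lemma we shift the path. For $v\geqslant0$ put $w^v_0=0$ and $w^v_k=x_k-v-w^v_{k-1}$. Thus $w^v_k=w_k-v$ for odd $k$, and $w^v_k=w_k$ for even $k$. Let $\m{E}_v$ and $\m{O}_v$ be the sums of the measures
\[
\nu^{\otimes n}\{w^v_1>0,\ldots,w^v_n>0,\ w^v_n\in\cdot\,\}
\]
over even and over odd $n\geqslant0$ respectively; the term $n=0$ is $\delta_0$. By Lemma~\ref{l:reduce} their total mass is at most $1/p_0$.

\begin{lemma}\label{l:split}
For $v\geqslant0$, the measures $\m{E}_v$ and $\m{O}_v$ are the sums of
\[
Q^{\otimes m}\Bigl\{u_1>\cdots>u_m>v,\ \ \sum_{i=1}^m(-1)^{i-1}(u_i-v)\in\cdot\,\Bigr\}
\]
over even and over odd $m\geqslant0$ respectively, where the term $m=0$ is $\delta_0$.
\end{lemma}

\begin{proof}
Take a path of length $n\geqslant1$ that is counted by $\m{E}_v$ or $\m{O}_v$. Let $u>v$ be the minimum of $w_k$ over odd $k$, and let $l$ be the last odd index at which it is attained. Then $(x_1,\ldots,x_l)$ satisfies the conditions in \eqref{Q}, with $w_l=u$. The $u$-shifted path of $(x_{l+1},\ldots,x_n)$ has $i$-th value $w_{l+i}$ for odd $i$, and $w_{l+i}-u$ for even $i$. By the choice of $l$ these values are positive for $1\leqslant i\leqslant n-l$.

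Conversely, two pieces with these properties and with $u>v$ join to a path counted by $\m{E}_v$ or $\m{O}_v$, whose splitting index is the length of the first piece. The end point $w^v_n$ equals the end point of the second piece if $n$ is even, and exceeds it by $u-v$ if $n$ is odd. Therefore
\begin{equation}\label{system}
\m{E}_v=\delta_0+\int_{(v,\infty)}\m{O}_u\,Q(du),\qquad
\m{O}_v=\int_{(v,\infty)}(\delta_{u-v}*\m{E}_u)\,Q(du).
\end{equation}
Iterating \eqref{system} gives the lemma. There is no remainder, because a path of length $n$ is used up after at most $n$ splittings.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We have $Q\leqslant\m{O}_0$, so $Q$ is finite. By Lemma~\ref{l:reduce}, equation \eqref{W} holds and the law of $R$ is $p_0(\m{E}_0+\m{O}_0)$. Lemma~\ref{l:split} with $v=0$ now gives \eqref{R}, and also
\[
p_0^{-1}=1+\sum_{m\geqslant1}Q^{\otimes m}\{u_1>\cdots>u_m\}.
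\]
Separate the points $u_i$ that are atoms of $Q$ from the others. Each atom occurs at most once, so the atoms contribute the factor $\prod_u(1+Q\{u\})$. The other points contribute $\sum_kQ_c(0,\infty)^k/k!$. This is \eqref{p0}.
\end{proof}

\begin{remark}
Splitting a path at a minimum, and the cyclic shifts used in Section~\ref{s:repair}, are borrowed from the fluctuation theory of random walks~\cite{feller,spitzer}. Analytically, $H$ is a Hankel operator and \eqref{system} is a system of Kre\u{\i}n or Zakharov--Shabat type. Its iteration is the multilinear expansion of a nonlinear Fourier transform; see Tao and Thiele~\cite{TT}.
\end{remark}

\subsection{Phase-type preparation times}
Let $\bar F_B(x)=\kappa e^{Tx}\one$, where $\kappa$ is a probability row vector, $T$ is the generator of a finite transient Markov chain, and $\one$ is a column of ones. We discard the phases that cannot be reached from $\kappa$. Put $\mathbf{t}=-T\one$, $\mathbf{A}=\e[e^{TA}]$, $\mathbf{B}=\e[e^{TB}]$ and
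\[
G=\sum_{j=1}^\infty\lambda^j\,\p[K\geqslant j]\,\mathbf{A}^j\mathbf{B}^{j-1},\qquad
G^*=\sum_{j=1}^\infty\lambda^j\,\p[K=j]\,\mathbf{A}^j\mathbf{B}^{j-1}.
\]
These series converge, since the row sums of $\mathbf{B}$ are less than one. Finally, let
\[
M=\int_0^\infty e^{Tx}\,\mathbf{t}\,\kappa\,e^{Tx}\,dx,
\]
which is the solution of $TM+MT=-\mathbf{t}\kappa$.

\begin{theorem}\label{th:ph}
Under the assumptions of Theorem~\ref{th:main}, let $B$ be of phase type. Then $I-GM$ is invertible. With $\xi=\kappa(I-GM)^{-1}$ we have $p_0=(1+\xi G\one)^{-1}$ and
\[
\p[W>x]=p_0\,\xi\bigl(\bar F_B(x)\,G+F_B(x)\,G^*\bigr)e^{Tx}\one,\qquad x\geqslant0.
\]
\end{theorem}

\begin{proof}
The matrices $\mathbf{A}$, $\mathbf{B}$ and $e^{Tx}$ commute, and $\nu_j(x,\infty)=\kappa\mathbf{A}^j\mathbf{B}^{j-1}e^{Tx}\one$. Hence
\[
(H\rho)(x,\infty)=\Bigl(\int\kappa e^{Ty}\rho(dy)\Bigr)Ge^{Tx}\one.
\]
The integral equals $\kappa$ if $\rho=\delta_0$, and it equals $\eta M$ if $\rho$ has density $\eta e^{Ty}\mathbf{t}$. By induction,
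\[
(H^k\delta_0)(x,\infty)=\kappa(GM)^{k-1}Ge^{Tx}\one,\qquad k\geqslant1.
\]
By Lemma~\ref{l:reduce}, $\sum_k\kappa(GM)^kG\one$ is finite. Each entry of $e^{Tx}\mathbf{t}$ is a probability density, and each entry of $\kappa e^{Tx}$ is positive for $x>0$. So $M$ has positive entries. The matrix $G$ is nonnegative with a positive diagonal, so $GM$ has positive entries too. By the Perron--Frobenius theorem, the convergence of the series forces the spectral radius of $GM$ to be less than one.

Summing over $k$ gives $\p[R>x]=p_0\xi Ge^{Tx}\one$ and the value of $p_0$. Moreover $\e[\kappa e^{TR}]=p_0(\kappa+\xi GM)=p_0\xi$, so that $\e[\nu^*(x+R,\infty)]=p_0\xi G^*e^{Tx}\one$. Now apply \eqref{W}.
\end{proof}

For $\lambda=1$, the alternating system has $G=G^*=\mathbf{A}$, while the machine repair problem has $G=\mathbf{A}(I-\mathbf{A}\mathbf{B})^{-1}$ and $G^*=0$. The distributions in Theorems 1, 2 and 3 of~\cite{VA} are therefore instances of one formula.

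\section{The machine repair problem}\label{s:repair}
For $K\equiv\infty$ the measure $Q$ has a direct meaning. Imagine that the first $N$ preparation and service times are repeated for ever. A periodic regime in which the other point is never found ready is a solution of
\begin{equation}\label{periodic}
r_{i+1}=|r_i-B_i|-A_i\quad(0\leqslant i<N),\qquad r_N=r_0,\qquad\mbox{all }r_i>0.
\end{equation}
We shall see that for continuous $F_B$ there is almost surely at most one solution. Put $L_N=2\min_ir_i$ if there is one, and $L_N=0$ otherwise. For example, $L_1=(B_0-A_0)^+$.

\begin{theorem}[Non-alternating service system]\label{th:repair}
Under the assumptions of Theorem~\ref{th:main}, let $K\equiv\infty$ and let $F_B$ be continuous. Then
\begin{equation}\label{QL}
Q=\sum_{N=1}^\infty\frac{\lambda^N}{N}\,\p[L_N\in\cdot\,]\qquad\mbox{on }(0,\infty).
\end{equation}
If $U_1>U_2>\cdots$ are the finitely many points of a Poisson process with mean measure $Q$, independent of $B$, then
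\[
W\stackrel{\m{D}}{=}\min\{B,\ U_1-U_2+U_3-\cdots\},
\]
where an empty sum is zero. In particular,
\[
\p[W=0]=\exp\Bigl(-\sum_{N=1}^\infty\frac{\lambda^N}{N}\,\p[L_N>0]\Bigr).
\]
\end{theorem}

\begin{proof}
Since $F_B$ is continuous, $\nu$ and $Q$ have no atoms, and $B>0$ almost surely. Also $\nu^*=0$. By Theorem~\ref{th:main} it therefore suffices to prove \eqref{QL}.

In a solution of \eqref{periodic} we have $r_i\neq B_i$. Call step $i$ a switch if $B_i>r_i$. Then $r_{i+1}=B_i-A_i-r_i$ at a switch, and $r_{i+1}=r_i-B_i-A_i$ at any other step. Suppose that a nonempty cyclic run of at most $N$ steps, leading from $i$ to $j$, contains an even number of switches. Then $r_j-r_i$ is a sum of the times in that run, each with a sign $\pm$. Almost surely none of these finitely many signed sums vanishes.

Applied to the whole cycle, this shows that the number of switches is odd. Hence one of the two runs between any two different indices has an even number of switches, and so $r_0,\ldots,r_{N-1}$ are distinct. Let $\Psi$ be the composition of the $N$ maps $r\mapsto|r-B_i|-A_i$. It is $1$-Lipschitz and has slope $-1$ near $r_0$. So $r-\Psi(r)$ is nondecreasing, and strictly increasing near its zero $r_0$. The solution is therefore unique.

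The law of the data is invariant under cyclic shifts. Thus for $C\subset(0,\infty)$,
\begin{equation}\label{rotate}
\frac1N\,\p[L_N\in C]=\p\bigl[\mbox{\eqref{periodic} has a solution with $r_0=\textstyle\min_ir_i$ and $2r_0\in C$}\bigr].
\end{equation}
On this event step $0$ is a switch, since otherwise $r_1<r_0$. Let the switches be $0=i_0<\cdots<i_{n-1}$, with $n$ odd. Put $i_n=N$, $y_k=r_{i_k}$ and
\[
x_k=B_{i_{k-1}}-A_{i_{k-1}}-\sum_{i_{k-1}<l<i_k}(B_l+A_l),\qquad1\leqslant k\leqslant n.
\]
Then $y_{k-1}+y_k=x_k$ and $y_n=y_0$. Since $n$ is odd, this means that
\[
y_k=w_k+(-1)^kw_n/2,\qquad0\leqslant k\leqslant n.
\]
Conversely, fix $i_0,\ldots,i_n$ with $n$ odd and define $y_k$ by this formula. If all $y_k$ are positive, then
\[
r_l=y_k+\sum_{l\leqslant i<i_k}(B_i+A_i),\qquad i_{k-1}<l\leqslant i_k,
\]
is a solution with exactly these switches and with minimum $\min_ky_k$.

The conditions $2y_0\in C$ and $y_k\geqslant y_0$ read $w_n\in C$, $w_k\geqslant w_n$ for odd $k$, and $w_k\geqslant0$ for even $k$. Up to a null set these are the conditions in \eqref{Q}, and they force $x_k>0$. The $x_k$ are independent, and on $(0,\infty)$ the law of $x_k$ is $\nu_{i_k-i_{k-1}}$. Multiplying \eqref{rotate} by $\lambda^N$ and summing over $N$ and over the positions of the switches gives $Q(C)$.
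\end{proof}

\begin{remark}
Spitzer's formula for the probability of no delay in the $GI/G/1$ queue is $\exp(-\sum_N\p[S_N>0]/N)$, where $S_N$ is the underlying random walk. In the machine repair problem $L_N$ takes the place of $S_N$.
\end{remark}

\section{Performance comparison}\label{s:comp}
The superscripts $\mathrm{A}$ and $\mathrm{NA}$ refer to $K\equiv1$ and $K\equiv\infty$. The variables $\WA$ and $\WN$ have the equilibrium laws.

\subsection{Crossings of the distribution functions}
We first show that \eqref{icx} cannot be obtained from a single crossing, even for the distributions studied in~\cite{VA}.

\begin{theorem}\label{th:cross}
Let $A\equiv0$. For every integer $m\geqslant1$ there is a preparation time distribution, a mixture of two Erlang distributions with the same scale, for which $\p[\WA\leqslant x]-\p[\WN\leqslant x]$ changes sign at least $2m-1$ times.
\end{theorem}

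\begin{proof}
For an integer $\mu\geqslant1$, let $B$ consist of $m\mu$ or $(m+1)\mu$ exponential phases of rate $\mu$, each with probability $1/2$. Then $\e[B]=m+1/2$. As $\mu\to\infty$, the law of $B$ tends to the uniform law on $\{m,m+1\}$.

In the non-alternating system $R_{n+1}=|R_n-B_n|$. It is classical that this chain has the invariant density $\bar F_B/\e[B]$; see~\cite{feller}. Indeed, if $R$ has this density and $B'$ is an independent copy of $B$, then the density of $|R-B|$ at $x$ is
\[
\frac{\p[B'>B+x]+\p[B>x,\ B'>B-x]}{\e[B]}=\frac{\p[B>x]}{\e[B]},
\]
as one sees by exchanging $B$ and $B'$ in the first term. This invariant law is a mixture of Erlang laws of rate $\mu$. The number of phases left in $R_n$ is a finite Markov chain, in which state $1$ can be reached from every state and can follow itself. Hence $R_n$ converges to the invariant law also from $R_0=0$. By \eqref{NA}, as $\mu\to\infty$,
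\begin{equation}\label{limNA}
\p[\WN\leqslant x]\to\frac{2x}{2m+1},\qquad0<x<m.
\end{equation}

The laws of $\WA$ are tight, since $\WA$ is stochastically smaller than $B$. Every limit point solves $W\stackrel{\m{D}}{=}(B-W)^+$ with $B$ uniform on $\{m,m+1\}$. The values $m+1$ and $m$ in succession take $w\in[0,m+1]$ to $(w-1)^+$. So this chain reaches zero almost surely from every state, and the solution is unique. Substitution shows that it has mass $2/(2m+3)$ at each of $0,\ldots,m$ and mass $1/(2m+3)$ at $m+1$. Thus for $k=0,\ldots,m-1$,
\begin{equation}\label{limA}
\p[\WA\leqslant x]\to\frac{2k+2}{2m+3},\qquad k<x<k+1.
\end{equation}
The limit \eqref{limA} is larger than \eqref{limNA} just to the right of $k$, and smaller just to the left of $k+1$. For large $\mu$ this gives $2m$ points with alternating signs.
\end{proof}

\subsection{Increasing convex ordering}
Fix $0<\lambda<1$ and $t\geqslant0$, and let
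\[
V(x)=\sum_{n=0}^\infty\lambda^n\,\e\bigl[(\WA_n-t)^+\bigm|\WA_0=x\bigr].
\]
Then $0\leqslant V(x)\leqslant x+\e[B]/(1-\lambda)$ and
\begin{equation}\label{bellman}
V(x)=(x-t)^++\lambda\,\e\bigl[V\bigl((B-A-x)^+\bigr)\bigr].
\end{equation}
Increasing $\WA_0$ lowers the next waiting time, raises the one after that, and so on. We shall show that, compared with a start at zero, the net effect on all later terms is never positive. We need the following consequence of Lemma~\ref{l:split}.

\begin{lemma}\label{l:sign}
Let $F_B$ be continuous, and put $D_v=\m{E}_v-\m{O}_v$. Then for all $v,y\geqslant0$,
\[
D_v(y,\infty)\leqslant0\leqslant D_v[0,y].
\]
\end{lemma}

\begin{proof}
The measure $Q$ has no atoms. Take a Poisson process on $(v,\infty)$ with mean measure $Q$ and points $u_1>\cdots>u_J$, and put $Y=\sum_i(-1)^{i-1}(u_i-v)$. By Lemma~\ref{l:split},
\[
D_v(C)=e^{Q(v,\infty)}\,\e\bigl[(-1)^J;\ Y\in C\bigr].
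\]
Note that $Y$ is the length of the set of $s>v$ that have an odd number of points above them.

Construct the process from a Poisson process with mean measure $2Q$ and points $s_1<\cdots<s_n$ in $(v,\infty)$, by keeping each point with probability $1/2$. Put $s_0=v$, and let $\varepsilon_i\in\{0,1\}$ be the parity of the number of points kept among $s_i,\ldots,s_n$. Given the $s_i$, the $\varepsilon_i$ are independent and uniform. If $n\geqslant1$, then
\[
Y=\sum_{i=1}^n\varepsilon_i(s_i-s_{i-1}),\qquad(-1)^J=(-1)^{\varepsilon_1}.
\]
If $n=0$, then $Y=0$ and $J=0$. Since $Y$ increases with $\varepsilon_1$, we obtain $\e[(-1)^J;\,Y>y]\leqslant0$. Also $\e[(-1)^J]=\p[n=0]>0$, and the second inequality follows by subtraction.
\end{proof}

\begin{lemma}\label{l:key}
For all $F_A$ and $F_B$ with finite means and all $x\geqslant0$,
\[
V(x)\leqslant V(0)+(x-t)^+.
\]
\end{lemma}

\begin{proof}
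Adding independent uniform variables on $(0,\epsilon)$ to the $B_k$ changes $\WA_n$ by at most $n\epsilon$, and $V$ by at most $\epsilon\sum_nn\lambda^n$. We may therefore assume that $B$ has a density. Let $g$ be the density of $B-A$. We use the notation of Section~\ref{s:dist} with $K\equiv1$, so that $\nu(dx)=\lambda g(x)\,dx$.

Let $z_0=\WA_0$ and $z_{k+1}=B_k-A_k-z_k$. As a function of $z_0>0$, the quantity $(\WA_n-t)^+$ is continuous and piecewise linear. Apart from finitely many points, its derivative is $(-1)^n$ if $z_1,\ldots,z_n>0$ and $z_n>t$, and it is zero otherwise. For Borel sets $C,C'\subset(0,\infty)$ with $C$ bounded, define
\[
\Gamma(C,C')=\sum_{n=0}^\infty(-\lambda)^n\int_{\substack{z_0,\ldots,z_n>0\\ z_0\in C,\ z_n\in C'}}\ \prod_{k=1}^ng(z_{k-1}+z_k)\,dz_0\cdots dz_n.
\]
Each integral is at most the Lebesgue measure of $C$, so the series converges absolutely. Integrating the derivative gives
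\[
V(x)-V(0)=\Gamma\bigl((0,x],(t,\infty)\bigr).
\]

Split the domain of integration according to the index $l$ at which $z_k$ is smallest; this index is unique almost everywhere. Put $v=z_l$, $y_i=z_{l-i}-v$ and $y'_i=z_{l+i}-v$. The Jacobian is one, $y_0=y'_0=0$, and the other $y_i$ and $y_i'$ are positive. The integrand, including the factor $(-\lambda)^n$, becomes
\[
\prod_{i=1}^{l}\bigl(-\lambda g(y_{i-1}+y_i+2v)\bigr)\ \prod_{i=1}^{n-l}\bigl(-\lambda g(y'_{i-1}+y'_i+2v)\bigr).
\]
The first product is $(-1)^l$ times the density of $(w_1^{2v},\ldots,w_l^{2v})$ under $\nu^{\otimes l}$, and similarly for the second. Summing over $l$ and $n-l$ gives
\begin{equation}\label{factor}
\Gamma\bigl((0,x],(t,\infty)\bigr)=\int_0^xD_{2v}[0,x-v]\ D_{2v}(t-v,\infty)\,dv.
\end{equation}
By Lemma~\ref{l:sign},
\begin{equation}\label{neg}
\Gamma\bigl((0,x],(t,\infty)\bigr)\leqslant0\qquad\mbox{whenever $x\leqslant t$.}
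\end{equation}
This proves the lemma for $x\leqslant t$.

Now let $x>t$. Reversing the order of the $z_k$ shows that $\Gamma((0,x],(0,t])=\Gamma((0,t],(0,x])$. Therefore
\[
\Gamma\bigl((0,x],(t,\infty)\bigr)=\Gamma\bigl((0,t],(x,\infty)\bigr)+\Gamma\bigl((t,x],(0,\infty)\bigr).
\]
The first term is nonpositive by \eqref{neg}. The second equals
\[
\int_t^x\sum_{n=0}^\infty(-\lambda)^n\,\p[z_1>0,\ldots,z_n>0]\,dz_0.
\]
This series alternates, and the moduli of its terms decrease from $1$. So the integral is at most $x-t$.
\end{proof}

Identity \eqref{factor} is a triangular factorisation in the sense of Gohberg and Kre\u{\i}n~\cite{GK}. The remaining step is Howard's policy improvement argument~\cite{howard}.

\begin{theorem}\label{th:icx}
Let $A$ and $B$ have arbitrary distributions with finite means. Let $\{W_n\}$ be the waiting times under any admissible rule, and let $\phi:[0,\infty)\to\mathbb{R}$ be increasing and convex.
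\begin{enumerate}
\item[(i)] If this system and the alternating system both start from $R_0=x$, then for $0<\lambda<1$,
\[
\sum_{n=0}^\infty\lambda^n\,\e[\phi(W_n)]\leqslant\sum_{n=0}^\infty\lambda^n\,\e[\phi(\WA_n)].
\]
\item[(ii)] If $R_0=0$ and the Ces\`aro averages of the laws of $W_n$ converge weakly to the law of a random variable $W$, then $\e[\phi(W)]\leqslant\e[\phi(\WA)]$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $\phi(0)=0$. Then $\phi$ is an integral of the functions $(\,\cdot-t)^+$, $t\geqslant0$, against a nonnegative measure, so it suffices to prove (i) for these functions. We claim that
\begin{equation}\label{step}
(W_n-t)^++\lambda V(R_{n+1})\leqslant(R_n-t)^++\lambda V\bigl((B_n-A_n-R_n)^+\bigr).
\end{equation}
If the server switches, there is equality. If he stays, then $B_n<R_n$, and the right hand side is $(R_n-t)^++\lambda V(0)$. Moreover $W_n=B_n$ and $R_{n+1}\leqslant R_n-B_n$. By Lemma~\ref{l:key}, the left hand side is then at most
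\[
(B_n-t)^++(R_n-B_n-t)^++\lambda V(0)\leqslant(R_n-t)^++\lambda V(0).
\]
This proves \eqref{step}. Since $R_n$ is independent of $(A_n,B_n)$, equations \eqref{step} and \eqref{bellman} give
\[
\e[(W_n-t)^+]\leqslant\e[V(R_n)]-\lambda\,\e[V(R_{n+1})].
\]
Multiply by $\lambda^n$ and sum. As $V\geqslant0$, we obtain $\sum_n\lambda^n\e[(W_n-t)^+]\leqslant V(x)$, which is (i).

For (ii), multiply (i) by $1-\lambda$ and let $\lambda\uparrow1$. By \eqref{regen}, Lemma~\ref{l:cycle} and monotone convergence, the right hand side tends to $\e[\phi(\WA)]$. Ces\`aro convergence implies Abel convergence, so the laws $(1-\lambda)\sum_n\lambda^n\p[W_n\in\cdot\,]$ converge weakly to the law of $W$. Since $\phi$ is continuous and nonnegative, the lower limit of the left hand side is at least $\e[\phi(W)]$.
\end{proof}

\begin{corollary}
If $\p[A>0]>0$, then the equilibrium waiting time of every $K$-limited system is smaller than $\WA$ in the increasing convex order. In particular \eqref{icx} holds. For $A\equiv0$ the same is true whenever the equilibrium exists.
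\end{corollary}

\begin{proof}
Combine Theorem~\ref{th:icx}(ii) with Lemma~\ref{l:cycle}.
\end{proof}

The choice $\phi(x)=x$ is Theorem 5 of~\cite{VA}. Other choices order all moments of order at least one, the exponential moments with positive parameter, and the mean excess over any level.

\begin{remark}
Theorem~\ref{th:icx} compares each rule with the alternating one. We do not claim that two limits larger than one are ordered in this sense. The corresponding question for three or more service points is also left open.
\end{remark}

\section{Numerical results}\label{s:num}
Let $B$ be exponential with rate $\mu$, put $\alpha=\e[e^{-\mu A}]$, and take $\lambda=1$, $\alpha<1$ and $K\equiv k$. In Theorem~\ref{th:ph} we have $\mathbf{A}=\alpha$ and $\mathbf{B}=M=1/2$. Hence $G=\alpha\sum_{i=0}^{k-1}(\alpha/2)^i$, $G^*=\alpha(\alpha/2)^{k-1}$ and
\[
\p[W>x]=\frac{G^*e^{-\mu x}+(G-G^*)e^{-2\mu x}}{1+G/2}.
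\]
For $\mu=1$ and $\alpha=1/2$ this gives the following values.
\[
\begin{array}{c|cccc}
k&1&2&3&\infty\\ \hline
\p[W=0]&3/5&11/21&43/85&1/2\\
\e[W]&2/5&2/7&22/85&1/4\\
\e[W^2]&4/5&8/21&24/85&1/4
\end{array}
\]
The alternating server waits least often, but he has the largest moments, in agreement with Theorem~\ref{th:icx}. In this example, allowing two services in a row already achieves about three quarters of the reduction in both moments that is obtained by removing the limit altogether.

\end{document}
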